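# Sharp Limits of Inference on Each Eigenvalue of a Wishart Distribution: The Critical Dispersion of Population Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately each population eigenvalue of a Wishart matrix can be inferred when nothing is known about the others and the dimension $p$ grows in proportion to the degrees of freedom $n$. For testing $\lambda_m\ge\alpha$ against $\lambda_m\le\beta$, the critical sample size is
$$\{m^{1/3}\alpha^{2/3}+(p-m)^{1/3}\beta^{2/3}\}^3/(\alpha-\beta)^2 .$$
Above it there is a uniformly consistent test. Below it the minimum power of every test is asymptotically at most its size. We also give a confidence band that is valid in finite samples and asymptotically has the smallest possible worst-case width at every index. If $p/n\to y<1$, the minimax error for estimating all logarithmic eigenvalues in the maximum norm is $\frac12\log\{(1+\sqrt y)/(1-\sqrt y)\}$.

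## 1 Introduction

Suppose that $S$ has the Wishart distribution $W_p(n,\Sigma)$, where $p>n$ is allowed. Write $\lambda_1\ge\dots\ge\lambda_p>0$ and $l_1\ge\dots\ge l_p\ge0$ for the eigenvalues of $\Sigma$ and $S$. Sheena and Takemura (2007) tested $\lambda_m\ge\alpha$ by rejecting for small $l_m$. Their critical point comes from a population with two blocks of eigenvalues, of sizes $m$ and $p-m$, that are infinitely dispersed. This settles the size of the test. We ask about power: how far below $\alpha$ must $\lambda_m$ lie before some test can notice it, whatever the other eigenvalues are?

We answer this when $n\to\infty$ and
$$m/n\to u\in[0,1),\qquad (p-m)/n\to v\in[0,\infty),\qquad y=u+v>0. \tag{1}$$
Two blocks again give the hardest case, but their dispersion is finite. Its critical value $\rho=\rho(u,v)$ is the unique root in $(0,1)$ of
$$(1-\rho)^{2/3}=u^{1/3}+v^{1/3}\rho^{2/3}. \tag{2}$$

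Our first problem is to test
$$H_0:\lambda_m\ge\alpha\quad\text{against}\quad H_1:\lambda_m\le\beta\qquad(0<\beta<\alpha), \tag{3}$$
with no further restriction on $\Sigma$, not even boundedness. If $\beta/\alpha<\rho$, both error probabilities can be made to vanish uniformly. If $\beta/\alpha>\rho$, no test is better in the worst case than one that ignores the data.

Our second problem is interval estimation. The smallest attainable worst-case ratio of the endpoints of an interval for $\lambda_m$ is $1/\rho$, and one band attains it for all $m$ simultaneously. For $y<1$ its largest value is $(1+\sqrt y)/(1-\sqrt y)$. This is the square root of the ratio given by simultaneous bounds of the type of Roy (1957), which use the extreme eigenvalues of $\Sigma^{-1}S$.

Our third problem is the efficiency of the test based on $l_m$. It has the best boundary among tests that are monotone in the sample eigenvalues, but this boundary is always strictly worse than $\rho$.

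El Karoui (2008), Ledoit and Wolf (2015) and Kong and Valiant (2017) estimate the population spectrum consistently in averaged senses, which do not control a specified eigenvalue. Mestre (2008) and Yao, Kammoun and Najim (2012) treat finitely many distinct eigenvalues with proportionally growing multiplicities. For two blocks, $\beta/\alpha<\rho$ is the known condition for the limiting sample spectrum to split (Silverstein and Choi (1995), Mestre (2008)). The values $\rho(0,y)=1/(1+\sqrt y)$ and $\rho(y,0)=1-\sqrt y$ correspond to the thresholds of the spiked model (Baik, Ben Arous and Péché (2005), Baik and Silverstein (2006)).

The closest lower bounds are those of Onatski, Moreira and Hallin (2013, 2014). They proved that finitely many subcritical spikes are contiguous to the identity, which excludes consistent tests when $m=1$ and $\beta/\alpha>\rho$. In their problem nontrivial power remains. Our lower bound covers every index and leaves no power, and our upper bound matches it over all covariance matrices.

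Section 2 proves two basic theorems, on spectra that can and cannot be distinguished. Section 3 applies them to testing (3.1), interval estimation (3.2) and monotone tests (3.3).

## 2 Asymptotic Distinguishability of Population Eigenvalues

### 2.1 Notation and known results

The law $P_\lambda$ of $l=(l_1,\dots,l_p)$ depends only on the list $\lambda=(\lambda_1,\dots,\lambda_p)$. We write $\|P-Q\|=\sup_A|P(A)-Q(A)|$, and "w.h.p." for "with probability tending to one". Let $Z=(z_1,\dots,z_p)$ be an $n\times p$ standard normal matrix. We realize the nonzero $l_j$ as the nonzero eigenvalues of the $n\times n$ matrix
$$\sum_{j=1}^p\lambda_jz_jz_j'. \tag{4}$$
This representation gives three facts.

* **(A1)** Each $l_i$ is nondecreasing in each $\lambda_j$ (Anderson and Das Gupta (1964)).
* **(A2)** For $k<n$, compress (4) to the orthogonal complement of $z_1,\dots,z_k$. The resulting nonzero eigenvalues $l_j^{(k)}$ are distributed as those of $W_{p-k}(n-k,\operatorname{diag}(\lambda_{k+1},\dots,\lambda_p))$. By interlacing $l_{k+j}\le l_j^{(k)}$, with equality in the limit $\lambda_k\to\infty$ when $\lambda_{k+1},\dots,\lambda_p$ are fixed.
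* **(A3)** Appending the same entries to two lists cannot increase $\|P_\lambda-P_{\tilde\lambda}\|$. Indeed, adding an independent orthogonally invariant matrix to (4) acts on its eigenvalues by a Markov kernel.

Put $\nu_\lambda=n^{-1}\sum_j\delta_{\lambda_j}$. For a finite measure $\nu$ on the compact space $[0,\infty]$ define
$$\psi_\nu(w)=w\Big(1+\int\frac{s}{w-s}\,\nu(ds)\Big),\qquad h_\nu(w)=\int\frac{s^2}{|w-s|^2}\,\nu(ds),$$
extending the integrands continuously to $s=\infty$. For complex $w$ and real $x$ off the support of $\nu$,
$$\operatorname{Im}\psi_\nu(w)=(1-h_\nu(w))\operatorname{Im}w,\qquad \psi_\nu'(x)=1-h_\nu(x), \tag{5}$$
$$\psi_\nu(x)=x(1-h_\nu(x))+x^2\int\frac{s}{(x-s)^2}\,\nu(ds). \tag{6}$$
Equation (2) enters through the elementary formula
$$\inf_{b<x<a}\Big\{\frac{ua^2}{(a-x)^2}+\frac{vb^2}{(x-b)^2}\Big\}=\frac{\{(ua^2)^{1/3}+(vb^2)^{1/3}\}^3}{(a-b)^2},\qquad 0<b<a. \tag{7}$$
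This value is less than 1 if $b/a<\rho$ and greater than 1 if $b/a>\rho$.

We use the following published results.

**(B1)** (Silverstein (1995), Silverstein and Choi (1995).) Let $\nu$ have bounded support. For $\operatorname{Im}z>0$, the equation $\psi_\nu(w)=z$ has a unique solution $w(z)$ in the upper half-plane, and $-1/w(z)=\int(E-z)^{-1}\mu_\nu(dE)$ for a probability measure $\mu_\nu$ on $[0,\infty)$. The function $w$ extends continuously to $(0,\infty)$. On that half-line $\mu_\nu$ has density $\operatorname{Im}w/(\pi|w|^2)$ and mass $\min\{1,\nu(0,\infty)\}$. A point $E>0$ is outside its support exactly when $E=\psi_\nu(x)$ for some real $x\notin\operatorname{supp}\nu$ with $h_\nu(x)<1$. If $\lambda_1$ is bounded and $\nu_\lambda\to\nu$, the empirical spectral distribution of $n^{-1}$ times (4) converges to $\mu_\nu$ in probability.

**(B2)** (Exact separation; Bai and Silverstein (1999).) Let $\lambda_1$ be bounded and $\nu_\lambda\to\nu$. Suppose that a fixed neighborhood of $x>0$ contains no $\lambda_j$ and that $h_\nu(x)<1$. Then w.h.p.
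$$\#\{j:l_j>n\psi_\nu(x)\}=\#\{j:\lambda_j>x\}.$$
In the degenerate case $\nu(0,\infty)=0$, this and the convergence in (B1) are immediate, since $S/n-\Sigma\to0$ in operator norm.

**(B3)** (A weak form of rigidity; Knowles and Yin (2017), Definition 2.7 and Theorem 3.12.) Let $p/n$ and all $\lambda_j$ stay in a compact subset of $(0,\infty)$, with $p/n$ bounded away from 1, and put $\nu=\nu_\lambda$. Suppose that $\psi_\nu$ has exactly two real critical points $w_\pm$, with values $E_-<E_+$. Suppose that $E_-$, $E_+-E_-$ and $\min_j|1/w_\pm-1/\lambda_j|$ are bounded away from zero, and that so is the density of $\mu_\nu$ on $[E_-+\eta,E_+-\eta]$ for each $\eta>0$. Define $g_j$ by $\mu_\nu[g_j,\infty)=(j-\frac12)/n$. Then w.h.p. $|l_j/n-g_j|\le n^{-1/2}$ for all $j\le\min(n,p)$.

**(B4)** (Davidson and Szarek (2001).) For $k\le N$, all singular values of an $N\times k$ standard normal matrix lie within $\sqrt k+t$ of $\sqrt N$, except with probability at most $2e^{-t^2/2}$.

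### 2.2 Dispersion above the critical value

We first allow a part of the population spectrum to escape to infinity.

**Lemma 1.** *Suppose that $\nu_\lambda\to\nu$ weakly on $[0,\infty]$ and $\nu\{\infty\}<1$.*

(a) *For $t>0$, let $\kappa$ be the unique positive root of $\psi_\nu(-\kappa)=-t$. Then, in probability,*
$$D(t):=\frac1n\sum_j\frac{l_j}{l_j+nt}\to1-\frac t\kappa .$$

(b) *Statement* (B2) *holds without a bound on $\lambda_1$.*

**Proof.** The equation for $\kappa$ reads $1-\int s(s+\kappa)^{-1}\nu(ds)=t/\kappa$. Its left side is nondecreasing in $\kappa$, with limit $1-\nu\{\infty\}>0$. Hence the root exists, is unique, and is continuous in $\nu$. For bounded $\lambda_1$, part (a) is (B1) at $z=-t$.

In general, take a large $K$ that is not an atom of $\nu$. Put $\theta=\nu(K,\infty]<1$ and $k=\#\{j:\lambda_j>K\}$. Let $\nu^-$ and $\nu^+$ be obtained from $\nu$ by moving the mass above $K$ to $K$ and to $\infty$, respectively.

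By (A1), $l$ is bounded below by the sample eigenvalues for the list $(\min(\lambda_j,K))$, whose limit measure is $\nu^-$. By (A2), $l$ is bounded above by $k$ infinite entries followed by $l^{(k)}$. The Wishart matrix giving $l^{(k)}$ has $n-k$ degrees of freedom and limit measure $\nu^\circ=\nu|_{[0,K]}/(1-\theta)$, and
$$\psi_{\nu^+}=(1-\theta)\psi_{\nu^\circ},\qquad 1-h_{\nu^+}=(1-\theta)(1-h_{\nu^\circ}).$$
Thus (B1) and (B2) give both assertions for the lower bound with $\nu^-$, and for the upper bound with $\nu^+$.

Since $\nu^\pm\to\nu$ as $K\to\infty$, (a) follows. For (b), choose $x_-<x<x_+$ close to $x$. By (5), for large $K$ we have $h_{\nu^\pm}<1$ on $[x_-,x_+]$ and $\psi_{\nu^+}(x_-)<\psi_\nu(x)<\psi_{\nu^-}(x_+)$. Apply exact separation to the upper bound at $x_-$ and to the lower bound at $x_+$. ∎

For $n\ge4$ put $q=\min\{p,\lfloor n-n/\log n\rfloor\}$. Let $M_j(\lambda)$ be the median of $l_j$ under $P_\lambda$, and define
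$$T(l,\lambda)=\max_{j\le q}\big|\log l_j-\log M_j(\lambda)\big| .$$

**Lemma 2.** *If $p/n$ is bounded, then $\sup_\lambda P_\lambda\{T(l,\lambda)>n^{-1/3}\}=o(1/n)$.*

**Proof.** Fix $j\le q$, rescale so that $\lambda_j=1$, and put $\Lambda=\operatorname{diag}(\lambda)$. Let $\mathcal G$ be the set of $Z$ with $\|Z\|\le C\sqrt n$ whose first $j$ columns have smallest singular value at least $\sqrt n/(4\log n)$. By (B4), its complement has probability $O(e^{-n/(32\log^2n)})$. On $\mathcal G$, the min-max principle gives
$$\sqrt n/(4\log n)\le\sqrt{l_j}\le C\sqrt n .$$
Splitting a unit vector $f$ into its first $j$ coordinates and the rest, we also get
$$\|\Lambda^{1/2}f\|\le1+\frac{4\log n}{\sqrt n}\big(\|Z\Lambda^{1/2}f\|+C\sqrt n\big).$$
This is $O(\log n)$ on the span of the last $p-j+1$ right singular vectors of $Z\Lambda^{1/2}$. Using that subspace in the min-max principle for another matrix $\tilde Z$ yields
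$$\sqrt{l_j(\tilde Z)}\le\sqrt{l_j(Z)}+O(\log n)\|\tilde Z-Z\| .$$
So $\sqrt{l_j}$ is $O(\log n)$-Lipschitz on $\mathcal G$. Apply Gaussian concentration to a Lipschitz extension. Except with probability $O(e^{-(\log n)^2/2})$, the variable $\sqrt{l_j}$ lies in a fixed interval of length $O(\log^2n)$, and this interval must contain its median. The relative error is $O(n^{-1/2}\log^3n)$, uniformly in $j$ and $\lambda$. A union bound over $j$ finishes the proof. ∎

**Theorem 1.** *Assume* (1). *If two sequences of lists satisfy $\max_{j\le q}|\log M_j(\lambda)-\log M_j(\tilde\lambda)|\to0$, then $\liminf\tilde\lambda_m/\lambda_m\ge\rho$.*

**Proof.** Suppose not. After a common rescaling and passage to a subsequence, $\lambda_m=1$ and $\tilde\lambda_m\le b$ for a fixed $b\in(0,\rho)$, while $\nu_\lambda\to\nu$ and $\nu_{\tilde\lambda}\to\tilde\nu$ on $[0,\infty]$. Both limits have total mass $y$, and mass at most $u<1$ at infinity. By Lemma 2, independent samples $l,\tilde l$ satisfy
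$$\max_{j\le q}|\log(l_j/\tilde l_j)|\to0\quad\text{in probability}. \tag{8}$$

Only $o(n)$ nonzero eigenvalues have index above $q$, so $D(t)$ has the same limit for both samples. By Lemma 1(a), $\psi_\nu(-\kappa)=\psi_{\tilde\nu}(-\kappa)$ for all large $\kappa$. Since
$$\int\frac{s}{s+\kappa}\,\nu(ds)=y-\kappa\int_{[0,\infty)}\frac{\nu(ds)}{s+\kappa},$$
uniqueness of the Stieltjes transform gives $\nu=\tilde\nu$.

Now $\nu[1,\infty]\ge u$ and $\tilde\nu[0,b]\ge v$. Both are therefore equalities, and $\nu(b,1)=0$. For $b<x<1$ it follows that
$$h_\nu(x)\le u/(1-x)^2+vb^2/(x-b)^2 .$$
By (7), $h_\nu<1$ on some interval $[x_1,x_2]\subset(b,1)$. By (5) and (6), $0<\psi_\nu(x_1)<\psi_\nu(x_2)$.

Lower $\lambda_j$ to $\min(\lambda_j,b)$ for $j>m$, and raise $\tilde\lambda_j$ to $\max(\tilde\lambda_j,1)$ for $j<m$. These two groups of entries have limit measures $\nu|_{[0,b]}$ and $\nu|_{[1,\infty]}$, so neither change affects $\nu$. The new lists avoid $(b,1)$ and have, respectively, $m$ and $m-1$ entries above it. Lemma 1(b) and (A1) give $l_m>n\psi_\nu(x_2)$ and $\tilde l_m\le n\psi_\nu(x_1)$ w.h.p. Since $m\le q$ for large $n$, this contradicts (8). ∎

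### 2.3 Dispersion below the critical value

Fix $0<b<a$, $\tau>0$ and $u_0,v_0\ge0$ with $u_0+v_0\notin\{0,1\}$. Put $\nu_0=u_0\delta_a+v_0\delta_b$, and assume that $h_{\nu_0}>1$ on $[b,a]$. By compactness we can fix $\delta>0$ such that
$$h_{\nu_0}\ge1+\delta\quad\text{on}\quad\Omega=\{w\in\mathbb C:\operatorname{dist}(w,[b,a])<\delta\}.$$
For fixed $\xi,\tilde\xi\in[b,a]^R$, let $\lambda$ consist of $\lceil u_0n\rceil$ copies of $a$, $\lceil v_0n\rceil$ copies of $b$, and $\xi_1,\dots,\xi_R$. Define $\tilde\lambda$ in the same way from $\tilde\xi$. Put
$$F(w)=\sum_{i=1}^R\int_{\xi_i}^{\tilde\xi_i}\frac{ds}{w-s}=\sum_{i=1}^R\log\frac{w-\xi_i}{w-\tilde\xi_i},\qquad \varepsilon=\sup_{w\notin\Omega}|F(w)| .$$
We write $\lambda+t$ for the list with $t$ added to every entry. We shall bound $\|P_{\lambda+2\tau}-P_{\tilde\lambda+2\tau}\|$ by a multiple of $\varepsilon$, and then make $\varepsilon$ small while keeping $\xi_1$ and $\tilde\xi_1$ apart.

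In Lemmas 3–5, $p$ is the length of these lists, $r=\min(n,p)$, and $x_i=\sqrt{l_i/n}$ for $i\le r$. The positive constants $c,C$ depend only on $a,b,\tau,u_0,v_0,\delta$. **They do not depend on $R,\xi,\tilde\xi$**, although how large $n$ must be may depend on these.

**Lemma 3.** *For each $t\in[0,\tau]$, w.h.p. under $P_{\lambda+t}$,*
$$x_i-x_j\le C\{((j-i)/n)^{2/3}+n^{-1/2}\}\quad\text{for all }i<j\le r. \tag{9}$$

**Proof.** Put $\nu=\nu_{\lambda+t}$. Then $h_\nu(w+t)\ge h_{\nu_0}(w)$. Within this proof, translate $a,b,\Omega$ by $t$ and omit the subscript $\nu$, so that $h\ge1+\delta$ on $\Omega$.

The level set $\{h=1\}$ avoids $\Omega$. It lies in $\{c\le|w|\le C\}$, because $h(0)=p/n$ stays away from 1. By monotonicity on each side of $[b,a]$, it has exactly two real points $w_-<w_+$. By (B1), the support of $\mu_\nu$ in $(0,\infty)$ is $[E_-,E_+]$, where $E_\pm=\psi(w_\pm)$. By (6), $c\le E_\pm\le C$.

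For $E_-<E<E_+$, the point $w(E)$ satisfies $h\le1$ by (5) and continuity. It cannot be real, since $\psi$ maps the real points with $h\le1$ outside $(E_-,E_+)$. Hence $h(w(E))=1$ by (5). In particular the density of $\mu_\nu$ is at most $C$, so $E_+-E_-\ge c$.

Use the coordinates $w=\sigma+i\sqrt\zeta$. The upper half of the level set is a graph $\zeta(\sigma)$ over $[w_-,w_+]$. On this graph the first partial derivatives of
$$h=\int\frac{s^2\,\nu(ds)}{(\sigma-s)^2+\zeta},\qquad \operatorname{Re}\psi=\sigma+\int\Big(s+\frac{s^2(\sigma-s)}{(\sigma-s)^2+\zeta}\Big)\nu(ds)$$
are bounded, and $|\partial_\zeta h|\ge c$. Thus $\zeta$ and $E=\operatorname{Re}\psi$ are $C$-Lipschitz functions of $\sigma$.

If $\operatorname{dist}(\sigma,[b,a])\ge\delta/2$, then $|\partial_\sigma h|\ge c$ and hence $|\zeta'|\ge c$. For the remaining $\sigma$ we have $\zeta\ge3\delta^2/4$. Consequently
$$\zeta\ge c\min(\sigma-w_-,w_+-\sigma)\ge c\min(E-E_-,E_+-E).$$
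The density is therefore at least $c\min(E-E_-,E_+-E)^{1/2}$. All hypotheses of (B3) now hold, and the same lower bound gives $g_i-g_j\le C((j-i)/n)^{2/3}$. Since $E_-\ge c$, taking square roots yields (9). ∎

**Lemma 4.** *The laws $P_\lambda$ and $P_{\tilde\lambda}$ have a coupling under which*
$$\max_{k\le r}\Big|\sum_{i\le k}(x_i-\tilde x_i)\Big|\le C\varepsilon+o_P(1).$$

**Proof.** Use the same normal vectors for both lists. After division by $n$, the matrices (4) become
$$W=A+G\Xi G'/n,\qquad \tilde W=A+G\tilde\Xi G'/n .$$
Here $\Xi=\operatorname{diag}(\xi)$, $\tilde\Xi=\operatorname{diag}(\tilde\xi)$, and $G$ is an $n\times R$ standard normal matrix independent of $A$.

Let $w(z)$ correspond to $\nu_0$. For $\operatorname{Im}z>0$, the entries of $G'(A-z)^{-1}G/n$ have conditional variance $O(1/n)$ given $A$. By (B1) this matrix tends to $-I_R/w(z)$ in probability. The identity $\det(W-z)=\det(A-z)\det(I_R+\Xi G'(A-z)^{-1}G/n)$ then gives
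$$\exp\int_0^\infty\frac{N_n(E)}{E-z}\,dE=\frac{\det(W-z)}{\det(\tilde W-z)}\to e^{F(w(z))} \tag{10}$$
in probability, where $N_n(E)=\#\{i:x_i^2>E\}-\#\{i:\tilde x_i^2>E\}$. Interlacing gives $|N_n|\le R$. By (B4), w.h.p. $N_n$ vanishes beyond $E_0=a(2+\sqrt{u_0+v_0})^2$.

Every subsequence has a further subsequence along which, almost surely, this support property holds eventually and (10) holds on a countable dense set of $z$. Fix such a sample path, and let $N$ be any weak-* limit point of $N_n$ in $L^\infty[0,E_0]$. Then
$$\int N(E)(E-z)^{-1}dE=F(w(z)),$$
since both sides are analytic, have the same exponential, and vanish at $i\infty$. By (5), $w(z)\notin\Omega$. Stieltjes inversion therefore gives $|N|\le\varepsilon/\pi$ almost everywhere.

The functions
$$\theta\mapsto\sum_i(x_i-\theta)_+-\sum_i(\tilde x_i-\theta)_+=\int_\theta^\infty N_n(x^2)\,dx,\qquad\theta\ge0,$$
are $R$-Lipschitz, so they converge uniformly along every weak-* convergent subsequence. Their supremum norm is thus at most $\sqrt{E_0}\,\varepsilon/\pi+o_P(1)$. To conclude, use
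$$\sum_{i\le k}x_i=\min_{\theta\ge0}\Big\{k\theta+\sum_i(x_i-\theta)_+\Big\}. \qquad ∎$$

Next we turn this weak closeness into closeness in total variation. Driving two eigenvalue processes by the same Brownian motions is an idea of Bourgade, Erdős, Yau and Yin (2016), used for singular values by Che and Lopatto (2019). The energy estimate follows Nash's method; see Erdős and Yau (2015) for its use with such equations. The first step is related to the known comparison of gaps for Dyson Brownian motion (e.g. Mangoubi and Vishnoi (2023)).

**Lemma 5.** $\displaystyle\limsup_{n\to\infty}\|P_{\lambda+2\tau}-P_{\tilde\lambda+2\tau}\|\le C\varepsilon$.

**Proof.** Add a standard $n\times p$ matrix Brownian motion to $Z\Lambda^{1/2}$. At time $t$ the population list is $\lambda+t$. For large $n$ we have $|n-p|\ge2$. By Bru (1989, 1991), the normalized singular values then remain positive and distinct, and solve
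$$dx_i=\frac{dB_i}{\sqrt n}+\frac1{2n}\Big\{\frac{|n-p|}{x_i}+\sum_{j\ne i}\Big(\frac1{x_i-x_j}+\frac1{x_i+x_j}\Big)\Big\}dt ,$$
where the $B_i$ are independent standard Brownian motions. The coefficients are locally Lipschitz on $\{x_1>\dots>x_r>0\}$, so the solution is strong and unique.

Start $x$ and $\tilde x$ from the coupling of Lemma 4 and drive both by the same $B_i$. Their difference $e=x-\tilde x$ is continuously differentiable and satisfies
$$\dot e_i=-d_ie_i-\sum_{j\ne i}\{\omega^-_{ij}(e_i-e_j)+\omega^+_{ij}(e_i+e_j)\}, \tag{11}$$
$$d_i=\frac{|n-p|}{2nx_i\tilde x_i},\qquad \omega^\pm_{ij}=\frac1{2n(x_i\pm x_j)(\tilde x_i\pm\tilde x_j)},\qquad \omega^-_{ij}>\omega^+_{ij}>0 .$$

*Step 1: partial sums do not grow.* Put $s_k=e_1+\dots+e_k$. For fixed $k$, (11) gives $\dot s_k=\sum_jA_je_j$, where
$$A_j=\begin{cases}-d_j-2\sum_{i\le k,\,i\ne j}\omega^+_{ij}-\sum_{i>k}(\omega^-_{ij}+\omega^+_{ij}),&j\le k,\\[2pt] \sum_{i\le k}(\omega^-_{ij}-\omega^+_{ij}),&j>k.\end{cases}$$
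Both $d_j$ and $\omega^+_{ij}$ increase with $j$, while $\omega^-_{ij}$ decreases as $j$ moves away from $i$ on either side. Together with $\omega^+_{j,j+1}=\omega^+_{j+1,j}$, this shows
$$0\ge A_1\ge\dots\ge A_k,\qquad A_{k+1}\ge\dots\ge A_r\ge A_{r+1}:=0 .$$
Summation by parts gives $\dot s_k=\sum_j(A_j-A_{j+1})s_j$. The coefficients with $j\ne k$ are nonnegative, and the sum of all coefficients is $A_1\le0$. By the maximum principle, $\max_k|s_k(t)|$ is nonincreasing.

*Step 2: the Euclidean norm becomes small.* Fix a number $\Delta$ larger than the bound $C\varepsilon$ of Lemma 4. Call $t\in[0,\tau]$ good if both $x(t)$ and $\tilde x(t)$ satisfy (9). By Lemma 3 and Fubini's theorem, the expected measure of the other times tends to zero. Thus w.h.p. the good times have measure at least $\tau/2$, and $\max_k|s_k(t)|\le\Delta$ for all $t$. We work on this event.

Put $Y=n\|e\|^2/\Delta^2$. Since $|e_i|\le2\Delta$, we have $Y\le4n^2$. By (11),
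$$-\frac{d}{dt}\|e\|^2\ge2\sum_{i<j}\omega^-_{ij}(e_i-e_j)^2, \tag{12}$$
so $Y$ is nonincreasing. For an integer $1\le K\le\sqrt{2n}$, divide $\{1,\dots,r\}$ into $K$ intervals $J$ of sizes between $r/(2K)$ and $2r/K$. At a good time, (9) gives $\omega^-_{ij}\ge cK^{4/3}/n$ for distinct $i,j\in J$. Therefore
$$\sum_{i\in J}e_i^2=\frac1{|J|}\Big(\sum_{i\in J}e_i\Big)^2+\frac1{|J|}\sum_{\substack{i<j\\ i,j\in J}}(e_i-e_j)^2\le\frac{CK\Delta^2}{n}+CK^{-1/3}\sum_{\substack{i<j\\ i,j\in J}}\omega^-_{ij}(e_i-e_j)^2 .$$
Summing over $J$ and using (12), we obtain a constant $C_1\ge1$ such that, at good times,
$$Y\le C_1(K^2-K^{-1/3}\dot Y).$$

Suppose that $Y(\tau)>4C_1^2$. Then $Y>4C_1^2$ throughout $[0,\tau]$. At each good time take $K=\lfloor Y^{1/4}\rfloor$, which is in the permitted range and satisfies $C_1K^2\le Y/2$. This gives $-\dot Y\ge cY^{13/12}$. So $Y^{-1/12}$ grows at rate at least $c$ at good times, and $Y(\tau)^{-1/12}\ge c\tau/2$. In either case $Y(\tau)\le C$, that is,
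$$\sqrt n\,\|x(\tau)-\tilde x(\tau)\|\le C\Delta. \tag{13}$$

*Step 3: total variation.* Given $x(\tau)=x$, orthogonal invariance shows that $x(2\tau)$ is distributed as the singular values of $\operatorname{diag}(x)+\sqrt{\tau/n}\,Z$, with $\operatorname{diag}(x)$ rectangular. For two starting points, these normal matrices are at total variation distance at most $\sqrt{n/\tau}\,\|x-\tilde x\|$. Averaging over the coupling and using (13) gives $\|P_{\lambda+2\tau}-P_{\tilde\lambda+2\tau}\|\le C\Delta+o(1)$. Finally let $\Delta$ decrease to the bound of Lemma 4. ∎

The last lemma is a real version of the pole-shifting argument in Runge's theorem. It lets eigenvalues in any small interval conceal a large movement of one eigenvalue.

**Lemma 6.** *Let $\xi_1,\tilde\xi_1\in[b,a]$, and let $I\subset[b,a]$ be a nonempty open interval. Then $R$ and $\xi_i,\tilde\xi_i\in I$ $(2\le i\le R)$ can be chosen to make $\varepsilon$ arbitrarily small.*

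**Proof.** Regard the bounded continuous complex functions on $\mathbb C\setminus\Omega$ as a real Banach space, and put $k_s(w)=1/(w-s)$. Finite sums of integrals $\int_{s_1}^{s_2}k_s\,ds$ with $s_1,s_2\in I$ form an additive group. For $s\in I$ and real $\theta$, its closure contains
$$\theta k_s=\lim_{N\to\infty}N\int_s^{s+\theta/N}k_t\,dt .$$
The closure therefore contains the closed real span $V$ of $\{k_s:s\in I\}$.

The map $s\mapsto k_s$ is real analytic on $(b-\delta,a+\delta)$. A continuous linear functional that vanishes on $V$ thus vanishes at $k_s$ for every $s\in[b,a]$. By the Hahn–Banach theorem all these $k_s$ belong to $V$. Hence so does $-\int_{\xi_1}^{\tilde\xi_1}k_s\,ds$, which is the assertion. ∎

**Theorem 2.** *Assume* (1)*, and let $\rho<\beta/\alpha<1$ and $\eta>0$. There are sequences of lists $\lambda,\tilde\lambda$ of length $p$, with all entries in $[\beta-\eta,\alpha+\eta]$, such that*
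$$\lambda_m=\alpha,\qquad\tilde\lambda_m=\beta,\qquad\|P_\lambda-P_{\tilde\lambda}\|\to0 .$$

**Proof.** Put $(u_0,v_0)=\theta(u,v)$, $a=\alpha-\tau$ and $b=\beta-3\tau$. Choose $\theta<1$ close to 1 with $\theta y\ne1$, and $\tau\in(0,\eta)$ small, so that $b/a>\rho(u_0,v_0)$. By (7), the assumptions of this subsection hold.

Take $\xi_1=\alpha-2\tau$ and $\tilde\xi_1=\beta-2\tau$. Let $I=(b,\tilde\xi_1)$ if $v>0$, and $I=(\xi_1,a)$ if $v=0$. Given an integer $k$, Lemmas 5 and 6 provide a fixed $R$ and entries in $I$ such that the two lists, shifted by $2\tau$, are at distance at most $1/k$ for large $n$.

The distinguished entries are now $\alpha$ and $\beta$. Every other entry is above $\alpha$ or below $\beta$, and the two lists have the same number on each side. For large $n$ these numbers are at most $m-1$ and $p-m$. Indeed $\theta<1$, a side whose limiting proportion is zero is empty, and $I$ lies on a side with positive proportion.

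Append copies of $\alpha$ and $\beta$ to both lists until these numbers are exactly $m-1$ and $p-m$. Then $\lambda_m=\alpha$ and $\tilde\lambda_m=\beta$, and by (A3) the distance is still at most $1/k$. Let $k\to\infty$ sufficiently slowly with $n$. ∎

## 3 Optimal Inference on Population Eigenvalues

Our lower bounds also cover procedures that use the sample eigenvectors. Let $Q_\lambda$ be the law of $S$ when $\Sigma=\Gamma\Lambda\Gamma'$ with $\Gamma$ Haar distributed on the orthogonal group. This law is orthogonally invariant, so the conditional law of $S$ given $l$ does not depend on $\lambda$. Hence
$$\|Q_\lambda-Q_{\tilde\lambda}\|=\|P_\lambda-P_{\tilde\lambda}\|. \tag{14}$$

Our upper bounds all come from one confidence set. For $1/n\le\gamma<1$, let $c_\gamma$ be the supremum over $\lambda$ of the $(1-\gamma)$-quantile of $T(l,\lambda)$ under $P_\lambda$. Define
$$\mathcal C(l)=\{\lambda:T(l,\lambda)\le c_\gamma\}.$$
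By construction $P_\lambda(\lambda\in\mathcal C)\ge1-\gamma$ for every $n\ge4$, $p$ and $\lambda$. By Lemma 2, $c_\gamma\le n^{-1/3}$ for large $n$.

Matching predicted and observed sample eigenvalues is also the principle of Ledoit and Wolf (2015), who use a mean square criterion. Here the maximum is used because a single sample eigenvalue may carry the decisive information.

### 3.1 One-sided test for a population eigenvalue

**Theorem 3.** *Consider the problem* (3) *under* (1).

(a) *Reject $H_0$ when $\mathcal C$ contains no list with $m$th entry at least $\alpha$. This test has level $\gamma$. If $\beta/\alpha<\rho$, its minimum power over $H_1$ tends to one, even when $\gamma=1/n$.*

(b) *If $\beta/\alpha>\rho$, every sequence of tests $\phi$ satisfies*
$$\inf_{H_1}E_\Sigma\phi\le\sup_{H_0}E_\Sigma\phi+o(1). \tag{15}$$

**Proof.** (a) The level follows from the coverage of $\mathcal C$. Let the true list $\tilde\lambda$ belong to $H_1$. By Lemma 2, $T(l,\tilde\lambda)\le n^{-1/3}$ w.h.p., uniformly in $\tilde\lambda$. On this event every $\lambda\in\mathcal C$ satisfies
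$$\max_{j\le q}|\log M_j(\lambda)-\log M_j(\tilde\lambda)|\le2n^{-1/3}. \tag{16}$$
By Theorem 1, for large $n$ no pair $\lambda\in H_0$, $\tilde\lambda\in H_1$ satisfies (16).

(b) Average $\phi$ under $Q_\lambda$ and $Q_{\tilde\lambda}$ for the lists of Theorem 2, and use (14). ∎

Solving (2) for $n$ gives the critical sample size stated in the abstract.

### 3.2 Simultaneous interval estimation

Let $L_j$ and $U_j$ be the infimum and supremum of $\lambda_j$ over $\mathcal C$. If $\mathcal C$ is empty, put $L_j=U_j=l_j/n$. The intervals $[L_j,U_j]$ have simultaneous coverage probability at least $1-\gamma$ for every $\Sigma$.

**Theorem 4.** (a) *Let $p/n\to y\in(0,\infty)$ and $u_1\in(0,1)$. Uniformly in the data and in $m\le\min(p,u_1n)$,*
$$\frac{U_m}{L_m}\le\frac{1+o(1)}{\rho(m/n,(p-m)/n)} .$$

(b) *Assume* (1)*, and fix $\gamma<1/2$ and $\kappa<1/\rho$. Every interval $[L,U]$ that covers $\lambda_m$ with probability at least $1-\gamma$ for all $\Sigma$ satisfies*
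$$\liminf_{n\to\infty}\sup_\Sigma P_\Sigma(U/L>\kappa)\ge1-2\gamma .$$

**Proof.** Any two members of $\mathcal C$ satisfy (16). If (a) failed, we could pass to a subsequence on which $m/n$ converges, and obtain a contradiction with Theorem 1 and the continuity of $\rho$.

For (b), apply Theorem 2 with $\max(\kappa,1)<\alpha/\beta<1/\rho$. By (14), the interval contains both $\alpha$ and $\beta$ with $Q_\lambda$-probability at least $1-2\gamma-o(1)$. ∎

Thus simultaneous coverage costs nothing in the limit. Maximizing over the index gives the exact error for the whole spectrum.

**Theorem 5.** *Let $p/n\to y\in(0,1)$ and $\eta>0$, and put*
$$d(\hat\lambda,\lambda)=\max_{j\le p}\Big|\log\frac{\hat\lambda_j}{\lambda_j}\Big|,\qquad d^*=\frac12\log\frac{1+\sqrt y}{1-\sqrt y}.$$
*The estimator $\hat\lambda_j=\sqrt{L_jU_j}$ with $\gamma=1/n$ satisfies $\sup_\Sigma P_\Sigma(d>d^*+\eta)\to0$. Every estimator satisfies $\liminf\sup_\Sigma P_\Sigma(d>d^*-\eta)\ge1/2$.*

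**Proof.** By (2) and Hölder's inequality, $(1-\rho)^{2/3}\le y^{1/3}(1+\rho)^{2/3}$. Hence $\rho\ge(1-\sqrt y)/(1+\sqrt y)$, with equality when $u/y=(1+\sqrt y)/2$. The first assertion now follows from Theorem 4(a) with $u_1>y$.

For the second, take $m/p\to(1+\sqrt y)/2$ and apply Theorem 2 with $d^*-\eta<\frac12\log(\alpha/\beta)<d^*$. The events $|\log(\hat\lambda_m/\alpha)|\le d^*-\eta$ and $|\log(\hat\lambda_m/\beta)|\le d^*-\eta$ are disjoint. By (14), their probabilities under $Q_\lambda$ and $Q_{\tilde\lambda}$, respectively, add up to at most $1+o(1)$. ∎

### 3.3 Comparison with monotone tests

The test of Sheena and Takemura (2007) rejects when $l_m$ is at most the $\gamma$-quantile of the smallest eigenvalue of $W_m(n,\alpha I)$. It is monotone, in the sense that its critical function depends only on $l$ and is nonincreasing in each $l_j$. Put
$$\rho_0=\Big(\frac{1-\sqrt u}{\sqrt{1-u}+\sqrt v}\Big)^2 .$$

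**Theorem 6.** *Assume* (1) *and fix $\gamma\in(0,1)$. If $\beta/\alpha<\rho_0$, the minimum power of this test tends to one. If $\beta/\alpha>\rho_0$, every sequence of monotone tests satisfies* (15). *Moreover $\rho_0<\rho$.*

**Proof.** Let $\ell_-$ be the smallest eigenvalue of $W_m(n,I)$, and $\ell_+$ the largest eigenvalue of an independent $W_{p-m+1}(n-m+1,I)$. By Silverstein (1985) and Geman (1980), or by (B4) when $u=0$ or $v=0$,
$$\ell_-/n\to(1-\sqrt u)^2,\qquad\ell_+/n\to(\sqrt{1-u}+\sqrt v)^2$$
in probability. Under $H_1$, (A1) and (A2) show that $l_m$ is stochastically at most $\beta\ell_+$. This proves the first assertion.

For the second, let $\lambda$ have $m$ entries $\alpha$ and all others $\eta$. Let $\tilde\lambda$ have $m-1$ entries $1/\eta$ and all others $\beta$. Take independent samples, fix $n$, and let $\eta\to0$. Then $\tilde l_j\to\infty$ for $j<m$ and $l_j\to0$ for $j>m$, while the nonzero $\tilde l_j$ do not decrease. By (A2),
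$$P(l_j\le\tilde l_j\text{ for all }j)\to P(\alpha\ell_-\le\beta\ell_+).$$
The right side tends to one as $n\to\infty$. On the event on the left, $\phi(\tilde l)\le\phi(l)$, which gives (15).

Finally, $\rho_0\le(1-\sqrt u)/(1+\sqrt u)$ implies $1-u\ge4\rho_0/(1+\rho_0)^2$. Therefore
$$\sqrt u+\sqrt{v\rho_0}=1-\sqrt{\rho_0(1-u)}\le\frac{1-\rho_0}{1+\rho_0}.$$
Hölder's inequality now gives
$$u^{1/3}+v^{1/3}\rho_0^{2/3}\le(\sqrt u+\sqrt{v\rho_0})^{2/3}(1+\rho_0)^{1/3}<(1-\rho_0)^{2/3},$$
so $\rho_0<\rho$. ∎

Table 1 evaluates the two boundaries.

**Table 1.** Critical values of $\alpha/\beta$ when $p/n\to1/4$

| limit of $m/p$ | 0 | 1/4 | 1/2 | 3/4 | 1 |
|---|---|---|---|---|---|
| all tests, $1/\rho$ | 1.50 | 2.48 | 2.84 | 3.00 | 2.00 |
| monotone tests, $1/\rho_0$ | 2.25 | 3.49 | 3.98 | 4.12 | 3.00 |

We close with three remarks.

1. Infinite dispersion is the hardest case for monotone tests. For unrestricted tests, populations with condition number close to $1/\rho$ are already hardest, by Theorem 2.
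2. For $m=1$ the critical sample size is $p\beta^2/(\alpha-\beta)^2$. Monotone tests need $(1+\sqrt{\alpha/\beta})^2$ times as many observations, a factor that always exceeds four.
3. We have not treated the boundary case $\beta/\alpha=\rho$ or the finer scale needed when $p/n\to0$. We also make no claim that $\mathcal C$ can be computed efficiently.
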